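# Quickest Change Detection with Learned Post-Change Models: The Sample Complexity of the Mismatched CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the post-change distribution is unknown, the cumulative sum (CUSUM) procedure is often run with a model fitted to a limited number of post-change samples. We determine how many samples it takes for such a mismatched CUSUM to be as good as a detector of arbitrary form. Let the observations be independent with a known pre-change law, and let $\tau$ be any procedure whose average run length (ARL) to false alarm is at least $\gamma$. We construct a training rule that uses $O_\epsilon(W\log\gamma)$ samples and returns a mismatched CUSUM with ARL $\gamma$. For every post-change law under which $\tau$ has worst-case delay at most $W$, the delay of this CUSUM, averaged over the training data, is at most $1+\epsilon$ times that of $\tau$. The bound is non-asymptotic and requires no assumption on the sample space, the dimension or the two laws. Order $W\log(\gamma/W)$ samples are necessary. Under a second-moment condition, for large $\gamma$ and with a small failure probability allowed, $W$ samples suffice on average, and this leading constant is sharp.

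## I. Introduction

A change detector monitors a data stream and raises an alarm when the distribution of the data appears to have changed. In the minimax formulation, the goal is the smallest worst-case delay subject to a lower bound $\gamma$ on the ARL.

For independent observations with known laws, the problem is solved. Page's CUSUM procedure [1] is asymptotically optimal by a theorem of Lorden [2], and exactly optimal by a theorem of Moustakides [3]. The Shiryaev–Roberts (SR) procedure is exactly optimal for an integrated delay [4]. Both procedures score each observation separately and keep a single running statistic.

In applications the post-change law is rarely known. One response is to use a more elaborate detector, such as a generalized likelihood ratio rule [5] or a rule that re-estimates the law in a moving window [6], [7]. The other is to fit a model once, from whatever post-change samples are available, and insert it into the CUSUM.

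Wu and Yang [8] studied the second approach. They showed that the ARL guarantee survives any mismatch, and gave the asymptotic delay bound $\log\gamma/(D_{10}-\tilde D_{11})$. Here $D_{10}$ and $\tilde D_{11}$ are the Kullback–Leibler divergences of the true post-change law from the pre-change law and from the model. Cooper and Meyn [9] obtained refined expansions and optimized the score over a linear class. Malinas et al. [10] found the best covariance shrinkage estimator for high-dimensional Gaussian data. A single fixed model is minimax, exactly or asymptotically, when the uncertainty class has a suitable least favorable element [11], [12].

Apart from such special classes, these results compare a mismatched CUSUM with the oracle or with other plug-in rules. In high dimension $\tilde D_{11}$ cannot be made small, and the oracle is out of reach. The relevant question is then whether a fitted CUSUM can keep up with the best detector that can actually be built, and how much training this takes.

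This paper answers the question. Let $m^*(W,\gamma,\epsilon)$ be the number of training samples needed, in the worst case over all problems, for a mismatched CUSUM to come within a factor $1+\epsilon$ of an arbitrary detector with ARL $\gamma$ and delay at most $W$. Theorems 1 and 3 show that, for $4\le W\le\gamma$ and $0<\epsilon\le1$,

$$\frac{W-3}{3}\,\log\frac{\gamma}{24W}\ \le\ m^*(W,\gamma,\epsilon)\ \le\ c_0\,\frac{\log^5(e/\epsilon)}{\epsilon^2}\,W\log\gamma, \tag{1}$$

where $c_0$ is an absolute constant. Thus $m^*$ has order $W\log\gamma$ for fixed $\epsilon$ and large $\gamma$, provided $W\le\gamma^{1-c}$ for a fixed $c>0$. The cost of training is set by the detection delay, however hard the post-change law is to estimate. Theorem 2 removes the logarithm under a moment condition, with a guarantee that holds in probability. To our knowledge, no dimension-free result of this kind was known for change detection.

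The construction improves a model until certain tests can no longer tell it from the truth. This idea comes from the regularity lemma of Trevisan, Tulsiani and Vadhan [13]. Its use to justify plug-in decisions follows the viewpoint of Gopalan et al. [14]. The closest result for many observations is that of Marcussen, Putterman and Vadhan [15], which concerns the distinguishing advantage of small circuits at a fixed sample size. Averaging sequential predictors into one estimate is a device of Barron [16].

## II. Problem Formulation

Logarithms are natural unless a base is shown, and $a\wedge b=\min(a,b)$. For a law $Q$, we write $Qf=\int f\,dQ$. The symbols $Q(\cdot)$ and $\mathbb E_Q$ also refer to an i.i.d. sequence with marginal $Q$.

### A. System Model

The observations $x_1,x_2,\dots$ are independent and take values in an arbitrary measurable space $\mathcal X$. Their law is $P$ before an unknown change point $k$, and $Q$ from time $k$ on. The law $P$ is known. The law $Q$ is unknown and need not be absolutely continuous with respect to $P$. The designer has i.i.d. training samples $y_1,y_2,\dots$ from $Q$, independent of the monitored sequence.

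### B. Detection Procedures

A *procedure* is a stopping time $\tau\ge1$ for $\mathcal F_n=\sigma(x^{1:n},u^{0:n})$, where the $u_i$ are independent uniform variables on $[0,1]$ used for randomization. Its ARL is $\mathbb E_P\tau$. Its worst-case average detection delay, in Lorden's sense, is

$$\mathrm{WADD}_Q(\tau)=\sup_{k\ge1}\ \operatorname*{ess\,sup}\ \mathbb E_k\big[(\tau-k+1)^+\mid\mathcal F_{k-1}\big],$$

where $\mathbb E_k$ corresponds to a change to $Q$ at time $k$.

### C. Detection Procedures with Learned Models

A *model* is a measurable function $\lambda:\mathcal X\to[0,\infty)$ with $P\lambda\le1$. It is the ratio of the assumed post-change density to the pre-change density, so $Q\log\lambda=D_{10}-\tilde D_{11}$ when both terms are finite. Put $\Lambda_{j:n}=\prod_{i=j}^n\lambda(x_i)$ and

$$C_n=\max(1,C_{n-1})\lambda(x_n),\qquad S_n=(1+S_{n-1})\lambda(x_n),\qquad C_0=S_0=0.$$

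The *mismatched CUSUM* with threshold $A>0$ and tie probability $p$ stops when $C_n>A$, or when $C_n=A$ and $u_n\le p$. The *mismatched SR procedure* does the same with $S_n$.

Allowing $P\lambda<1$ is a convenience. If $\lambda$ is bounded and $P(\lambda>1)>0$, some power of $\lambda$ integrates to one, and it gives the same CUSUM after raising $A$ to that power.

A *training rule* is a possibly randomized map from training samples to a mismatched procedure $\hat T$. We require ARL at least $\gamma$ for every value of the training data. The rule may use $P$ and a benchmark procedure $\tau$, but it does not know $Q$.

Define $m^*(W,\gamma,\epsilon)$ as the least $m$ with the following property. For every $\mathcal X$, every $P$ and every $\tau$ with ARL at least $\gamma$, some training rule turns $m$ samples into a mismatched CUSUM $\hat T$ such that

$$\mathbb E\big[\mathrm{WADD}_Q(\hat T)\big]\le(1+\epsilon)\,\mathrm{WADD}_Q(\tau)\quad\text{for all $Q$ with }\mathrm{WADD}_Q(\tau)\le W. \tag{2}$$

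The expectation is over the training stage. Criterion (2) therefore charges in full for rare training sets that produce a very poor model.

## III. ARL and Delay with a Fixed Model

This section collects the properties of a fixed model that are needed later. They are classical in substance, and we prove them in the generality required.

### A. Elementary Bounds

**Lemma 1.** Let $T$ be a mismatched CUSUM or SR procedure, let $Q$ be any law, and let $\gamma\ge1$.

(a) $\mathrm{WADD}_Q(T)=\mathbb E_QT$, and $Q(T\le t)\le t/\mathbb E_QT$ for every integer $t\ge1$.

(b) $\mathbb E_PT\ge A$.

(c) If $\inf\lambda>0$, there are $A\le\gamma$ and $p$ for which the CUSUM has ARL exactly $\gamma$.

(d) If $\inf\lambda>0$, $A\le\gamma$ and $\mu=Q\log(\lambda\wedge B)>0$, then $\mathbb E_QT\le(\log\gamma+\log B)/\mu$.

*Proof.* (a) Both recursions are monotone, so the remaining time to alarm is largest from state $0$. This gives the first claim, and also $Q(T>jt)\le Q(T>t)^j$. Summing over $j$ gives the second.

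(b) As in [8], $S_n-n$ is a $P$-supermartingale and $C_n\le S_n$. Hence $\mathbb E_P(T\wedge n)\ge A\,P(T\le n)$. If $\mathbb E_PT<\infty$, let $n\to\infty$.

(c) Write $T_{A,p}$ for the CUSUM. If a sequence of these times converges monotonically to another, their means converge. For an increasing sequence, or a limit with infinite mean, this is immediate. For a decreasing sequence whose limit has finite mean, some term has $P(T\le t)>0$ for some $t$. That term has finite mean by (a), and dominated convergence applies.

Let $A^*=\sup\{A:\mathbb E_PT_{A,1}\le\gamma\}$, so that $\inf\lambda\le A^*\le\gamma$. Limits from below and above give $\mathbb E_PT_{A^*,1}\le\gamma\le\mathbb E_PT_{A^*,0}$. The mean is continuous in $p$, so it takes the value $\gamma$.

(d) Both statistics dominate $\Lambda_{1:n}$. Apply Wald's identity at the first time that $\sum_i\log(\lambda(x_i)\wedge B)$ exceeds $\log\gamma$. ∎

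By (a), the delay is finite whenever $Q(\lambda>1)>0$. Negative drift can thus make the delay very large without making it infinite, contrary to [8, Theorem 2]. We do not use that theorem.

**Lemma 2.** Let $w,J$ be positive integers and $N=4Jw$. Suppose a stopping time $\sigma$ satisfies $\mathbb E[(\sigma-n)\wedge N\mid\mathcal F_n]\le2w$ almost surely on $\{\sigma>n\}$, for every $n\ge0$. Then

$$\mathbb E\sigma\le\mathbb E(\sigma\wedge N)+8w\,2^{-J}.$$

For a mismatched procedure it suffices to check $n=0$.

*Proof.* By Markov's inequality, the conditional probability of surviving another $4w$ steps is at most $1/2$. Hence $\mathbb E(\sigma-N)^+\le4w\sum_{j\ge J}2^{-j}$. The last claim follows from monotonicity. ∎

### B. Optimality Under the Model

Call a model *regular* if it is bounded, is bounded away from zero, and has $P\lambda<1$. For such a model, let $T_\lambda$ be the CUSUM of Lemma 1(c).

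Adjoin a symbol $\star$ to $\mathcal X$, and set

$$\bar{\mathcal X}=\mathcal X\cup\{\star\},\qquad\lambda(\star)=1-P\lambda,\qquad R_\lambda=\lambda P+\lambda(\star)\delta_\star.$$

By convention, every procedure stops on seeing $\star$. This does not affect the ARL.

The next lemma is the theorem of Moustakides [3], in a form that corresponds to Poor's exponential delay penalty [17]. Our proof uses the duality between reflected and absorbed walks [18].

**Lemma 3.** If $\lambda$ is regular and $\mathbb E_P\tau\ge\gamma$, then $\mathbb E_{R_\lambda}T_\lambda\le\mathrm{WADD}_{R_\lambda}(\tau)$.

*Proof.* Write $T=T_\lambda$ and $R=R_\lambda$. Truncating $\tau$ at an independent random deadline cannot increase its delay, so we may assume $\mathbb E_P\tau=\gamma$. Define the occupation measure

$$\nu_\tau(E)=\sum_{n\ge0}P(\tau>n,\ C_n\in E),$$

and define $\nu_T$ likewise. Both have mass $\gamma$.

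We claim that $G(c)=\nu_\tau[0,c]-\nu_T[0,c]$ is nonpositive. For $c\ge A$ this holds because $\nu_T$ is concentrated on $[0,A]$. For $c<A$, conditioning on the latest observation gives

$$\nu_\tau[0,c]\le1+\int\nu_\tau[0,c/\lambda(x)]\,\mathbf 1\{\lambda(x)\le c\}\,P(dx),$$

and the same relation holds with equality for $T$. Subtracting and iterating,

$$G(c)^+\le\gamma\,P\big(1\le c/\Lambda_{1:j}<A\text{ for }1\le j\le n\big).$$

The right side tends to zero because $\mathbb E_P\Lambda_{1:n}=(P\lambda)^n\to0$. This proves the claim.

By induction, $\max(1,C_n)=\sum_{j=0}^n(1-C_j)^+\Lambda_{j+1:n}$. Also, on $\{\tau>j\}$, the conditional delay after a change to $R$ at time $j+1$ equals

$$\sum_{n\ge j}\mathbb E_P\big[\Lambda_{j+1:n}\mathbf 1\{\tau>n\}\mid\mathcal F_j\big].$$

Summing the identity over $n<\tau$ therefore gives

$$\mathrm{WADD}_R(\tau)\ \ge\ \frac{\int\max(1,s)\,d\nu_\tau}{\int(1-s)^+\,d\nu_\tau}\ \ge\ \frac{\int\max(1,s)\,d\nu_T}{\int(1-s)^+\,d\nu_T}\ =\ \mathbb E_RT.$$

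The second inequality follows from $G\le0$. The equality holds because $T$ starts afresh whenever $T>j$ and $C_j<1$. ∎

## IV. Delay with Learned Models

Under the model, the CUSUM is at least as fast as $\tau$. If it is markedly slower on real data, the race between the two procedures distinguishes the model from the truth. We convert this discrepancy into an increase of a capped version of the drift $D_{10}-\tilde D_{11}$.

### A. Arbitrary Post-Change Distributions

Fix $\gamma\ge4$, $0<\epsilon\le1$ and an integer scale $w\ge1$. Put

$$\zeta=\frac{\epsilon}{21},\quad J=\Big\lceil\log_2\frac8\zeta\Big\rceil,\quad N=4Jw,\quad\eta=\frac{\zeta}{4J},\quad\rho=\frac{\eta^2}{4N},\quad B=\frac{8\gamma N^2}{\eta^3}.$$

Then $\eta N=\zeta w$, and the error term in Lemma 2 is at most $\zeta w$.

For a regular model, define the capped drift

$$\Phi(\lambda)=-\int\log\Big(\frac1{\lambda(x)}+\frac1{B\lambda(\star)}\Big)Q(dx)\ \le\ Q\log(\lambda\wedge B). \tag{3}$$

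The cap is needed because a very rare observation can contribute much drift without shortening the delay.

To *erase* a sample $x$ means to replace it by $\star$ with probability

$$\kappa(x)=\frac{\lambda(x)}{\lambda(x)+B\lambda(\star)},$$

and otherwise to keep it. Let $Q_\lambda$ be the law on $\bar{\mathcal X}$ of the result when $x\sim Q$.

**The update.** Let $F:\bar{\mathcal X}^N\to[-1,1]$ be given. Apply erasure to $N$ fresh training samples to obtain $z_1,\dots,z_N$. Define

$$H_t(z^{1:t})=\int\big(1+\eta F(z^{1:t},\cdot)\big)\,dR_\lambda^{N-t},\qquad g_t(z)=\frac{H_t(z^{1:t-1},z)}{H_{t-1}(z^{1:t-1})},$$

$$h(z)=\frac1N\sum_{t=1}^N\frac{3+g_t(z)}4,\qquad\lambda'(x)=e^{-\rho}\lambda(x)h(x)\quad(x\in\mathcal X). \tag{4}$$

Since $R_\lambda h=1$, we have $\lambda'(\star)=1-e^{-\rho}+e^{-\rho}\lambda(\star)h(\star)$. So $\lambda'$ is regular, $\lambda'(\star)\ge\rho/2$, and $\lambda'\ge e^{-\rho}\lambda h$ on all of $\bar{\mathcal X}$.

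**Lemma 4.** If $Q_\lambda^NF-R_\lambda^NF\ge4\eta$, then

$$\mathbb E\exp\Big(-\frac N2\big(\Phi(\lambda')-\Phi(\lambda)\big)\Big)\le e^{-\eta^2/8}.$$

*Proof.* The inequality $\lambda'\ge e^{-\rho}\lambda h$ implies

$$\frac1{\lambda'(x)}+\frac1{B\lambda'(\star)}\le e^\rho\Big(\frac1{\lambda(x)}+\frac1{B\lambda(\star)}\Big)\Big(\frac{1-\kappa(x)}{h(x)}+\frac{\kappa(x)}{h(\star)}\Big).$$

Take logarithms, use $\log v\le v-1$ on the last factor, and integrate:

$$\Phi(\lambda')-\Phi(\lambda)\ge-\rho+1-Q_\lambda(1/h).$$

We have $0<g_t\le3$. For $0\le v\le3^{1/4}$,

$$(2-v)(3+v^4)-4=(v-1)^2(2+v-v^3)\ge0.$$

Hence $4/(3+g_t)\le2-g_t^{1/4}$. By convexity of the reciprocal,

$$N\big(\Phi(\lambda')-\Phi(\lambda)\big)+N\rho\ \ge\ \sum_{t=1}^N\big(Q_\lambda(g_t^{1/4})-1\big)\ \ge\ \Gamma,\qquad\Gamma:=\sum_{t=1}^N\log Q_\lambda(g_t^{1/4}). \tag{5}$$

The function $g_t$ is determined by $z^{1:t-1}$. Therefore

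$$Z=\prod_{t=1}^N\frac{g_t(z_t)^{1/4}}{Q_\lambda(g_t^{1/4})}=\Big(\frac{H_N}{H_0}\Big)^{1/4}e^{-\Gamma}$$

has mean one. Since $1/(1+v)\le1-v+2v^2$ for $|v|\le1/2$,

$$\mathbb E\frac{H_0}{H_N}\le(1+\eta R_\lambda^NF)(1-\eta Q_\lambda^NF+2\eta^2)\le e^{-2\eta^2}.$$

The Cauchy–Schwarz and Jensen inequalities now give

$$\mathbb Ee^{-\Gamma/2}=\mathbb E\big[Z^{1/2}(H_0/H_N)^{1/8}\big]\le\big(\mathbb E[H_0/H_N]\big)^{1/8}\le e^{-\eta^2/4}.$$

Combine this with (5) and $N\rho/2=\eta^2/8$. ∎

It remains to choose $F$ without knowing $Q$.

**Lemma 5.** Let $\mathbb E_P\tau\ge\gamma$, and let $\lambda$ be regular with $\lambda(\star)\ge\rho/2$. There is a function $F_\lambda:\bar{\mathcal X}^N\to[-1,1]$, not depending on $Q$, with the following property. For every $Q$ with $\Delta:=\mathrm{WADD}_Q(\tau)\le w$, either

$$\mathbb E_Q(T_\lambda\wedge N)\le\Delta+7\zeta w \tag{6}$$

or $Q_\lambda^NF_\lambda-R_\lambda^NF_\lambda\ge4\eta$.

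*Proof.* Write $R=R_\lambda$ and $T=T_\lambda$. On $\{\tau>n\}$, let $V_n$ be the conditional mean of $(\tau-n)\wedge N$ given $\mathcal F_n$, under a change to $R$ at time $n+1$. Set $V_n=0$ elsewhere, and let $V=\sup_n\operatorname{ess\,sup}V_n$.

Take the least $n$ for which $\{\tau>n,\ V_n>V-\zeta w\}$ has positive probability under $P$. Draw a history from $P$ conditioned on this event. Let $\sigma$ be the number of further observations that $\tau$ takes after that history. Then

$$\mathbb E_R(\sigma\wedge N)\ge V-\zeta w,\qquad\mathbb E_{Q_\lambda}(\sigma\wedge N)\le\mathbb E_Q\sigma\le\Delta. \tag{7}$$

The second relation uses the definition of WADD and the fact that erasure can only cause earlier stopping. In the formulas for $F_\lambda$ below, the expectation is over the history and the auxiliary randomization.

*Case 1: $V>2w$.* Put $F_\lambda(z^{1:N})=-\mathbb E[\sigma\wedge N\mid z^{1:N}]/N$. By (7),

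$$Q_\lambda^NF_\lambda-R^NF_\lambda\ge(1-\zeta)w/N\ge4\eta.$$

*Case 2: $V\le2w$.* Put $F_\lambda(z^{1:N})=\mathbb E[T\wedge N-\sigma\wedge N\mid z^{1:N}]/N$.

The restriction of $R$ to $\mathcal X$ is absolutely continuous with respect to $P$. So $V_n\le2w$ also holds almost surely along surviving histories that contain observations from $R$. Lemma 2, applied conditionally on the pre-change history, gives $\mathrm{WADD}_R(\tau)\le V+\zeta w$. Lemma 3 and (7) then give $R^NF_\lambda\le2\eta$.

Suppose $Q_\lambda^NF_\lambda-R^NF_\lambda<4\eta$. Then $Q_\lambda^NF_\lambda<6\eta$, and (7) yields

$$\mathbb E_{Q_\lambda}(T\wedge N)\le\Delta+6\zeta w.$$

Finally, compare $T$ on the original and the erased data. An observation with $\lambda(x)>\gamma$ triggers an alarm whether or not it is replaced, since $A\le\gamma$. An observation with $\lambda(x)\le\gamma$ is replaced with probability at most $2\gamma/(B\rho)=\eta/N$. The two values of $T\wedge N$ therefore differ with probability at most $\eta$. Their means differ by at most $\eta N=\zeta w$, which proves (6). ∎

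We can now prove the main result.

**Theorem 1.** Let $\gamma\ge4$, $1\le W\le\gamma$ and $0<\epsilon\le1$. For every $P$ and every procedure $\tau$ with ARL at least $\gamma$, there is a training rule that uses at most

$$c_0\,\epsilon^{-2}\log^5(e/\epsilon)\,W\log\gamma \tag{8}$$

samples, always returns a mismatched CUSUM $\hat T$ with ARL $\gamma$, and satisfies (2). For each $Q$ covered by (2), the inequality $\mathrm{WADD}_Q(\hat T)\le(1+\epsilon)\mathrm{WADD}_Q(\tau)$ also holds with probability at least $1-1/\gamma$.

*Proof.* Let $K=\lceil c_1\eta^{-2}J\log(\gamma/\epsilon)\rceil$, where $c_1$ is a large absolute constant.

*1) The rule.* At each scale $w\in\{1,2,4,\dots,2^{\lceil\log_2W\rceil}\}$, proceed as follows.

- Start from $\lambda_0\equiv e^{-\rho}$. For $0\le i<K$, obtain $\lambda_{i+1}$ from $\lambda_i$ by (4), with $F=F_{\lambda_i}$.
- Draw $K$ further blocks of $N$ samples. For each candidate $T=T_{\lambda_i}$, let $\hat t$ be the empirical mean of $T\wedge N$ over these blocks.
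- Call the candidate *eligible* if $\hat t\le3w/2$, and give it the *index* $\hat t+2\zeta w$.

Return an eligible candidate of least index over all scales. If none is eligible, return the CUSUM with a constant model. That procedure stops with probability $1/\gamma$ at each step, so its delay is $\gamma$.

The rule is measurable. It is built from integrals, countable choices, essential suprema (limits of $L^j$ norms), and suprema that can be taken over the rationals. It uses at most $32KJW$ samples, which is bounded by (8). The number of candidates is $L\le(K+1)(\log_2W+2)$.

*2) Some candidate is good.* Fix $Q$ with $\Delta=\mathrm{WADD}_Q(\tau)\le W$, and note that $\Delta\ge1$. Consider the scale with $w/2<\Delta\le w$. Call a model at this scale *good* if it satisfies (6).

If $\Phi(\lambda)\ge4\log B/w$, then (3) and Lemma 1(d) give $\mathbb E_QT_\lambda\le w/2$, so $\lambda$ is good. Every other model that fails to be good therefore has $N\Phi(\lambda)/2<8J\log B$. At the start,

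$$\Phi(\lambda_0)\ge-\rho-2/(B\rho)\ge-1/N.$$

Let $\mathcal B_i$ be the event that none of $\lambda_0,\dots,\lambda_i$ is good. Lemmas 4 and 5 give

$$\mathbb E\big[e^{-N\Phi(\lambda_{i+1})/2}\mathbf 1_{\mathcal B_{i+1}}\big]\le e^{-\eta^2/8}\,\mathbb E\big[e^{-N\Phi(\lambda_i)/2}\mathbf 1_{\mathcal B_i}\big].$$

It follows that $\Pr(\mathcal B_K)\le\exp(8J\log B+\tfrac12-K\eta^2/8)$.

*3) Selection.* Let $\mathcal E$ be the event that $\mathcal B_K$ does not occur and that, at every scale $w$, every $\hat t$ is within $\zeta w$ of its conditional mean. By Hoeffding's inequality,

$$\Pr(\mathcal E^c)\le\delta_0:=\exp\big(8J\log B+\tfrac12-K\eta^2/8\big)+2Le^{-2K\eta^2}.$$

On $\mathcal E$, an eligible candidate has $\mathbb E_Q(T\wedge N)\le2w$. By Lemma 2, its delay is at most its index. A good candidate has $\hat t\le\Delta+8\zeta w\le3w/2$, so it is eligible, with index at most $\Delta+10\zeta w$. Hence

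$$\mathrm{WADD}_Q(\hat T)\le(1+20\zeta)\Delta\quad\text{on }\mathcal E.$$

*4) Bad training sets.* At every scale, $64N\le512J\gamma$. On $\mathcal E^c$, the default output and the candidates with delay at most $64N$ together contribute at most $512J\gamma\delta_0$ to the expectation in (2).

Consider a candidate with delay $t>64N$. It can be eligible only if it stops within $N$ steps on at least half of the validation blocks. By Lemma 1(a), the conditional probability of this is at most $2^K(N/t)^{K/2}$, and it is zero if $t=\infty$. The contribution of such a candidate is therefore at most

$$t\,(4N/t)^{K/2}\le64N\,4^{-K}.$$

Altogether,

$$\mathbb E\big[\mathrm{WADD}_Q(\hat T)\big]\le(1+20\zeta)\Delta+512J\gamma\,(\delta_0+L4^{-K}).$$

Since $\log B=O(\log(\gamma/\epsilon))$ and $L=O(K\log\gamma)$, a large enough $c_1$ makes the last term at most $\zeta\le\zeta\Delta$. This proves (2). It also gives $\delta_0\le1/\gamma$. ∎

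The theorem does not assert that $Q$ is estimated well. Indeed, $\tilde D_{11}$ may be infinite. The benchmark may also be a trained procedure itself.

**Corollary 1.** Let $W,\gamma,\epsilon$ be as in Theorem 1, and let $\mathcal Q$ be any class of laws. Suppose some method turns $m_0$ training samples into a procedure, of any form, with ARL at least $\gamma$. Suppose that for every $Q\in\mathcal Q$ its delay is at most $W$ with probability at least $1-\delta$. Then, with the additional samples in (8), one can train a mismatched CUSUM with ARL $\gamma$ whose delay is at most $(1+\epsilon)W$ with probability at least $1-\delta-1/\gamma$, for every $Q\in\mathcal Q$.

*Proof.* Apply Theorem 1 conditionally on the first $m_0$ samples. ∎

So when $m_0\gg W\log\gamma$, restricting attention to mismatched CUSUM procedures costs a vanishing fraction of both the data and the delay. This holds for every class, including classes with no least favorable element.

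### B. Square-Integrable Likelihood Ratios

Under a moment condition, it is enough to feed training samples to $\tau$ until it raises one alarm.

**Theorem 2.** There is an absolute constant $c_2$ such that the following holds. Let $0<\epsilon\le1$, $0<\delta<1/4$, $\beta\ge0$, $W\ge1$, and

$$\log\gamma\ge c_2\,\epsilon^{-2}\big(\beta+\log(W/\delta)\big)\log(1/\delta). \tag{9}$$

For every $\tau$ with ARL at least $\gamma$, there is a rule that reads a random number $M$ of training samples and returns a model $\lambda$ with these properties. Suppose $Q\ll P$, $\int(dQ/dP)^2dP\le e^\beta$ and $\mathrm{WADD}_Q(\tau)\le W$. Then $\mathbb EM\le\mathrm{WADD}_Q(\tau)$, and with probability at least $1-4\delta$,

$$Q\log\lambda\ge(1-\epsilon)\frac{\log\gamma}{M},\qquad\mathrm{WADD}_Q(T)\le(1+\epsilon)M.$$

Here $T$ is either the mismatched CUSUM or the mismatched SR procedure with threshold $\gamma$.

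*Proof.* In this proof put

$$N=\lceil W/\delta\rceil,\qquad c=1+\beta+2\log(N/\delta),\qquad s=\epsilon/5,\qquad r=s/(2c).$$

As in [5], there is an $n$ with $P(\tau>n)>0$ and $P(\tau\le n+N\mid\tau>n)\le N/\gamma$. Otherwise $\mathbb E_P\tau\le N\sum_{j\ge0}P(\tau>jN)<\gamma$.

Draw a history from $P(\cdot\mid\tau>n)$, and draw all later randomization variables of $\tau$. The remaining time $\sigma$ is then a nonrandomized stopping time. Run it on the training data and let $M=\sigma\wedge N$. Clearly $\mathbb EM\le\mathbb E\sigma\le\mathrm{WADD}_Q(\tau)$.

Let $H_t(y^{1:t})$ be the probability that $\sigma\le N$ when $y^{1:t}$ is continued with samples from $P$. Define

$$g_t(x)=\frac{H_t(y^{1:t-1},x)}{H_{t-1}(y^{1:t-1})},\qquad\bar g_t=g_t\wedge e^c,\qquad\lambda=s+\frac{1-s}{M}\sum_{t=1}^M\bar g_t,$$

with $g_t\equiv1$ if the denominator vanishes. Then $Pg_t=1$, $P\lambda\le1$ and $s\le\lambda\le e^c$.

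Each of the following events fails with probability at most $\delta$.

1. $\sigma\le N$, by Markov's inequality.
2. $H_0\le N/(\gamma\delta)$, by Markov's inequality.
3. $g_t(y_t)\le e^c$ for all $t\le N$. Indeed, Cauchy–Schwarz gives $Q(g_t>e^c)\le e^{(\beta-c)/2}\le\delta/N$.
4. $\prod_{t\le j}\big(\bar g_t(y_t)^r/Q(\bar g_t^r)\big)\le1/\delta$ for all $j\le N$, with $0/0=0$. This is the maximal inequality for nonnegative supermartingales.

Suppose all four occur. Then $H_M=1$, and since $Q\ll P$, almost surely none of the earlier $H_t$ vanishes. So $\prod_{t\le M}\bar g_t(y_t)=1/H_0$, and

$$\frac1r\sum_{t\le M}\log Q(\bar g_t^r)\ge\log\frac{\gamma\delta}{N}-\frac1r\log\frac1\delta\ge(1-s)\log\gamma, \tag{10}$$

where the last step uses (9).

Next, for $0\le v\le e^c$,

$$\log\big(s+(1-s)v\big)\ge(1-s)\frac{v^r-1}{r}. \tag{11}$$

To see this, put $v=e^y$. The derivative in $y$ of the left side minus the right side has the sign of $1-\psi(y)$, where $\psi(y)=e^{ry}(1-s+se^{-y})$. The function $\psi$ is convex, with $\psi(0)=1$ and $\psi(c)\le e^{s/2}(1-s/2)\le1$. So on $(-\infty,c]$ the difference is smallest at $y=0$, where it vanishes.

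Concavity of the logarithm, (11) and (10) give

$$M\,Q\log\lambda\ge\frac{1-s}{r}\sum_{t\le M}\big(Q(\bar g_t^r)-1\big)\ge(1-s)^2\log\gamma.$$

By (9), $c\le s\log\gamma$. Lemma 1(d) now bounds the delay by $(1+s)M/(1-s)^2\le(1+\epsilon)M$. ∎

This gives the bound of [8] a converse. Under the conditions of the theorem, if a procedure of any form raises its alarm after $M$ training samples, then with high probability those samples determine a model with $D_{10}-\tilde D_{11}\ge(1-\epsilon)\log\gamma/M$.

## V. Lower Bounds on the Training Size

One family of examples shows that both sample sizes are of the right order.

Let $\mathbb F$ be a field with $q$ elements, let $d\ge1$, and let $0<\pi\le1$. Under every law below, an observation is a blank with probability $1-\pi$. Otherwise it is a pair $(\xi,v)\in\mathbb F^d\times\mathbb F$. Under $P$ the pair is uniform. For an affine function $a:\mathbb F^d\to\mathbb F$, let $Q_a$ be the law under which $\xi$ is uniform and $v=a(\xi)$.

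**Lemma 6.** Let $\gamma\ge4$ and $\ell=d+1+\lceil\log_q(2\gamma)\rceil$.

(a) There is a procedure, using no training, with ARL at least $\gamma$ and delay at most $\ell/\pi$ under every $Q_a$.

(b) Let $a$ be uniformly distributed. Suppose a training rule, possibly sequential, returns a mismatched CUSUM or SR procedure with ARL at least $\gamma$. Given training data containing $j$ non-blank samples, the conditional probability that its delay under $Q_a$ is less than $\gamma/6$ is at most $\gamma^3q^{j-d}$.

*Proof.* (a) Stop when the last $\ell$ non-blank observations lie on the graph of some affine function. The delay bound is immediate. Under $P$, each window has this property with probability at most $q^{d+1-\ell}\le1/(2\gamma)$. Thus $P(\tau\le t)\le t/(2\gamma)$, which gives $\mathbb E_P\tau\ge\gamma$.

(b) We may assume $q^d\ge\gamma^3$. First fix a mismatched procedure $T$ with model $\lambda$ and ARL at least $\gamma$. Let $P'$ and $Q_a'$ be the laws of a non-blank observation.

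Order the pairs by decreasing $\lambda$. Split them into consecutive groups of $P'$-mass between $1/(2\gamma)$ and $1/\gamma$, except that the last group may be smaller. At most $2\gamma$ nonempty proper initial segments are unions of groups.

The values $a(\xi)$ are uniform and pairwise independent, as in two-point sampling [19]. So for each set $E$, the variable $Q_a'(E)$ has mean $P'(E)$ and variance at most $q^{-d}/4$. By Chebyshev's inequality, outside a fraction $\gamma^3q^{-d}$ of the functions $a$, all of these segments satisfy $Q_a'(E)\le P'(E)+1/\gamma$. For such an $a$,

$$Q_a(\lambda>u)\le P(\lambda>u)+2/\gamma\quad\text{for all }u.$$

Shifting quantiles by $2/\gamma$ couples the two scores so that the score under $Q_a$ exceeds the score under $P$ with probability at most $2/\gamma$. Monotonicity and Lemma 1(a) then give

$$Q_a(T\le t)\le P(T\le t)+2t/\gamma\le3t/\gamma.$$

Hence $\mathbb E_{Q_a}T\ge\gamma/6$.

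Now condition on the training data and the randomness of the rule. This fixes $T$. The function $a$ is uniform on the functions consistent with the data, and these form a fraction at least $q^{-j}$ of all affine functions. The claim follows. ∎

**Theorem 3.** Let $\gamma\ge4$.

(a) For every $4\le W\le\gamma$, there are a law $P$, a finite class $\mathcal Q$, and a procedure with ARL at least $\gamma$ and delay at most $W$ on $\mathcal Q$, such that every training rule with $m$ samples has

$$\max_{Q\in\mathcal Q}\mathbb E\big[\mathrm{WADD}_Q(\hat T)\big]\ge\frac\gamma{12}\Big(1-\frac3W\Big)^m.$$

Consequently, the lower bound in (1) holds.

(b) For every integer $W\ge2+\lceil\log_2(2\gamma)\rceil$, there are $P$, $\mathcal Q$ and a procedure with the same ARL and delay guarantees, with $dQ/dP\le2$ on $\mathcal Q$, such that the following holds. For every training rule that reads a possibly random number $M$ of samples, some $Q\in\mathcal Q$ satisfies

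$$\Pr\big(M\le W-5\log_2\gamma-3\ \text{ and }\ \mathrm{WADD}_Q(\hat T)<\gamma/6\big)\le1/\gamma.$$

Both statements hold whether the rule returns a mismatched CUSUM or a mismatched SR procedure.

*Proof.* (a) Take $d=1$, a prime $q\ge2\gamma^3$, and $\pi=3/W$. Then $\ell=3$. All training samples are blank with probability $(1-3/W)^m$. In that case, by Lemma 6(b), the delay is at least $\gamma/6$ with conditional probability at least $1/2$. Averaging over $a$ gives the displayed bound.

For (2) to hold, this bound must be at most $2W$. Since $-\log(1-3/W)\le3/(W-3)$, the lower bound in (1) follows.

(b) Take $q=2$, $\pi=1$ and $d=W-1-\lceil\log_2(2\gamma)\rceil$, so that $\ell=W$. On the stated event, $M\le d-4\log_2\gamma$, and hence $\gamma^32^{M-d}\le1/\gamma$. Apply Lemma 6(b) and average over $a$. ∎

For example, take $W=\lceil\log^2\gamma\rceil$ in part (b) and let $\gamma\to\infty$. Condition (9) holds with $\epsilon$ and $\delta$ tending to zero slowly, and the benchmark always stops within $W$ post-change samples. So $W$ training samples give delay at most $(1+o(1))W$ with probability tending to one. With $0.99W$ samples, every training rule has delay at least $\gamma/6$ for some $Q$, with probability at least $1-1/\gamma$. This is within a constant factor of the delay obtained by ignoring the data.

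## VI. Conclusions

For independent observations with a known pre-change law, any detector can be replaced by a mismatched CUSUM that meets the same ARL constraint and has nearly the same delay. When the delay is averaged over training, the worst-case cost of this replacement is of order $W\log\gamma$ samples for $W\le\gamma^{1-c}$, in any dimension. Under the moment condition and (9), one detection delay's worth of samples gives a guarantee in probability, and a fixed fraction fewer does not suffice.

Several questions remain open. We have not determined the best dependence on $\epsilon$, or whether the factor $\log\gamma$ can be removed from guarantees in probability without a moment condition. Our training rules evaluate exact integrals under known laws, and we make no claim about their computational cost. Dependent observations, which are allowed in [8], are not covered.
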